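\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem*{Assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Exact minimax risk of jittering density estimators on arbitrary sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

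\begin{abstract}
\noindent We estimate a H\"older density of discrete and continuous variables under supremum loss on a set $\cS$. The minimax rate is determined for every $\cS$. It depends only on a local packing number and is attained by the jittering kernel density estimator. Whenever the packing number diverges, we also find the exact asymptotic constant, in all dimensions and for all degrees of smoothness. This is done both for the original and for the jittered sample. A comparison of the two constants shows that jittering is fully efficient if and only if the integer translates of the noise density do not overlap. Otherwise, the efficiency of the best jittering estimator decays exponentially in the number of discrete variables, and we identify the exponent.
\end{abstract}

\section{Introduction}

Many data sets contain both discrete and continuous variables, whereas most density estimators are built for continuous ones. Jittering closes this gap: noise is added to the discrete variables, and a continuous method is run on the result \citep{Nagler17a}.

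\citet[Theorems 3 and 4]{Nagler17b} studied the minimax properties of the resulting kernel estimator for $\beta$-H\"older densities of $p$ discrete and $q$ continuous variables. The optimal rate is given there as $n^{-\beta/(2\beta+q)}$ at a point, and as $(\ln n/n)^{\beta/(2\beta+q)}$ for supremum loss on a set $\cS$ when $q\ge1$. The second rate cannot hold for all $\cS$, since $\cS$ may be a point. For $q=0$ and infinite $\cS$, an iterated logarithm separates the upper and lower bounds. Rates are also too coarse to tell what the noise costs.

Some of these issues have been resolved in special models. For $q=0$, the rate is $n^{-1/2}$ \citep{KP24,CKL26}. For $p=0$ and $\cS=\R^q$, adaptive rate-optimal estimators are available \citep{Lepski13,Maillard25}. Exact constants for supremum loss on an interval or cube were found by \citet{Korostelev93}, \citet{Donoho94}, and \citet{Bertin04} in Gaussian models. The closest result to ours is due to \citet{KN99}, who obtained the constant for densities on $[0,1]$. For mixed data, \citet{Efromovich11} and \citet{NP18} treat integrated losses. We are not aware of a minimax theory for general sets $\cS$, or of sharp lower bounds for jittered data.

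This article provides both. Our findings are the following.
\begin{enumerate}[1.]
\item For every $\cS$, the minimax rate is $\{L_n(\cS)/n\}^{\beta/(2\beta+q)}$, where $L_n(\cS)$ is a local entropy of $\cS$. The bounds hold for all $n$, with constants free of $\cS$ (Theorem~\ref{thm:rate}).
\item If $L_n(\cS)\to\infty$, however slowly, the normalized minimax risk converges to a constant that does not involve $\cS$. We determine it with and without jittering (Theorem~\ref{thm:exact}).
\item One estimator attains the optimal rate on all sets simultaneously (Theorem~\ref{thm:all}).
\item Jittering loses no efficiency if the translates of the noise density are disjoint. For any other noise, every jittering estimator loses a factor that is exponential in $p$ (Theorem~\ref{thm:are}).
\end{enumerate}

Section~\ref{sec:estimator} sets up the model and the estimator. Section~\ref{sec:minimax} contains the minimax results, Section~\ref{sec:noise} examines the effect of the noise, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{appendix}.

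\section{The estimator}\label{sec:estimator}

Let $(Z_i,X_i)$, $i=1,\dots,n$, be \emph{iid} with density $f$ on $\Z^p\times\R^q$, where $p,q\ge0$ and $p+q\ge1$. Integrals over this space refer to the product of the counting and Lebesgue measures, and $\R^0$ is a single point of mass one. The jittered sample is $(Z_i+E_i,X_i)$, $i=1,\dots,n$. The components of all $E_i$ are \emph{iid} with density $\eta$ and independent of the data. As in \citet{Nagler17a}, we assume that for some $0<\gamma_1\le1/2\le\gamma_2<1$,
\[
\eta=1\ \text{ on }(-\gamma_1,\gamma_1),\qquad \eta=0\ \text{ outside }(-\gamma_2,\gamma_2).
\]
Put $\gamma=\min\{\gamma_1,1-\gamma_2\}$ and $\eta_m(u)=\prod_{j}\eta(u_j-m_j)$ for $m\in\Z^p$. On the cube $m+(-\gamma,\gamma)^p$, the function $\eta_m$ equals one and all other translates vanish.

For a function $g$ on $\Z^p\times\R^q$, we call $g_m=g(m,\cdot)$ its $m$th level and write
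\[
g_\eta(u,x)=\sum_{m\in\Z^p}g_m(x)\eta_m(u).
\]
In particular, $f_\eta$ is the density of a jittered observation. For an array $\theta=(\theta_m)_{m\in\Z^p}$ of numbers, we likewise set $\theta_\eta=\sum_m\theta_m\eta_m$.

The jittering kernel density estimator with kernel $K\colon\R^p\times\R^q\to\R$ and bandwidth $b>0$ is
\begin{equation}\label{eq:est}
\wt f_b(z,x)=\frac1{nb^q}\sum_{i=1}^nK\Bigl(Z_i+E_i-z,\frac{X_i-x}{b}\Bigr).
\end{equation}
Fix $\lambda>0$ and $\beta=r+\alpha$, with an integer $r\ge0$ and $0<\alpha\le1$. A kernel is called \emph{admissible} if it has the following properties.

\begin{Assumptions}\quad
\begin{enumerate}
\item[K1:] $K$ is a finite sum of products $\varphi(u)\psi_1(v_1)\cdots\psi_q(v_q)$. All factors are bounded and measurable with bounded support, and the $\psi_j$ are Lipschitz.
\item[K2:] For all $m\in\Z^p$ and all multi-indices $a$ with $|a|\le r$,
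\[
\mu_{m,a}(K):=\iint K(u,v)\eta_m(u)v^a\,du\,dv=\ind(m=0,a=0).
\]
\end{enumerate}
\end{Assumptions}

\begin{Remark}
The estimator of \citet{Nagler17b} has $K(u,v)=h^{-p}\prod_jk(u_j/h)\prod_jk(v_j)$. This kernel is admissible if $h\le\gamma$ and $k$ is a Lipschitz kernel of order at least $r+1$, supported in $[-1,1]$. Kernels may take negative values.
\end{Remark}

We work with the smoothness class of \citet{Nagler17b}. For a function $h$ on $\R^q$, let $\Delta h(x,x')=|h(x)-h(x')|/\|x-x'\|^\alpha$, where $\|\cdot\|$ is the Euclidean norm. If $h$ is $r$ times continuously differentiable, let $[h]=\max_{|a|=r}\sup_{x\ne x'}\Delta D^ah(x,x')$.

\begin{Definition}
The class $\cH=\cH(\beta,\lambda)$ consists of the probability densities $f$ on $\Z^p\times\R^q$ whose levels are $r$ times continuously differentiable and satisfy
\[
\|f\|_{\cH}:=\max_{|a|\le r}\ \sup_{z,\,x\neq x'}\bigl\{\Delta D^af_z(x,x')+|f_z(x)|\bigr\}\le\lambda .
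\]
For $q=0$, we set $[h]=0$ and $\|f\|_{\cH}=\sup|f|$.
\end{Definition}

\section{Minimax analysis in the general setting}\label{sec:minimax}

The maximum risk of an estimator $\wh f$ on a nonempty set $\cS\subseteq\Z^p\times\R^q$ is
\[
\cR_n(\wh f,\cS)=\sup_{f\in\cH}\E_f\Bigl\{\sup_{\cS}|\wh f-f|^2\Bigr\},
\]
with an outer expectation if necessary. Let $\cR_n^*(\cS)$ be its infimum over all estimators based on the original sample, and $\cR_n^\eta(\cS)$ its infimum over all estimators based on the jittered sample. Randomization is allowed in both cases, so $\cR_n^*\le\cR_n^\eta$. Equality holds for uniform noise on $(-1/2,1/2)$, because rounding then recovers $Z_i$.

\subsection{Optimal rates}

The risk depends on $\cS$ through the following quantity.

\begin{Definition}
Let $N_\cS(\delta)$ be the largest $N\ge1$ for which $\cS$ contains points $(z,x_1),\dots,(z,x_N)$ with a common $z$ and $\delta\le\|x_i-x_j\|\le1$ for all $i\ne j$. The local entropy of $\cS$ is
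\[
L_n(\cS)=1+\ln N_\cS\bigl(n^{-1/(2\beta+q)}\bigr).
\]
\end{Definition}

Comparing volumes gives $1\le L_n(\cS)\le\bar L_n:=L_n(\Z^p\times\R^q)\le C(1+\ln n)$. We abbreviate
\[
\nu=\frac{\beta}{2\beta+q},\qquad r_n=\Bigl\{\frac{2L_n(\cS)}n\Bigr\}^{\nu},\qquad b_n=r_n^{1/\beta}.
\]

\begin{Theorem}\label{thm:rate}
Let $K$ be admissible. There are constants $0<\underline c\le\overline c<\infty$ such that for all $n\ge1$ and all nonempty $\cS\subseteq\Z^p\times\R^q$,
\[
\underline c\,r_n^2\le\cR_n^*(\cS)\le\cR_n^\eta(\cS)\le\cR_n(\wt f_{b_n},\cS)\le\overline c\,r_n^2 .
\]
\end{Theorem}

\begin{Corollary}\label{cor:rate}
For a fixed set $\cS$, the minimax rate is
\begin{enumerate}[(i)]
\item $n^{-\nu}$ if and only if $N_\cS$ is bounded,
\item $(\ln n/n)^\nu$ if and only if $\liminf_{\delta\to0}\ln N_\cS(\delta)/\ln(1/\delta)>0$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
Part (ii) is the precise condition under which Theorem 4(ii) of \citet{Nagler17b} holds. Part (i) covers all sets when $q=0$, so it contains the known answer $n^{-1/2}$ to the case left open in Theorem 4(iv) there. It also shows that estimation on the whole lattice $\Z^p\times\Z^q$ is possible at the pointwise rate. The reason is that a density cannot be large in many distant places. A similar effect is familiar from discrete and histogram models \citep{KP24,Maillard25}.
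\end{Remark}

\subsection{Exact constants}

Bias and variance at a point depend on the values of $f$ on the neighboring levels. The possible values are collected in
\[
\Theta=\Bigl\{(f_m(0))_{m\in\Z^p}\colon f\ge0,\ \textstyle\int f\le1,\ \|f\|_\cH\le\lambda\Bigr\}.
\]
Let $\mathcal G$ be the set of all $h$ on $\R^q$ with $[h]\le1$ and $D^ah(0)=0$ for $|a|\le r$. For admissible $K$ and $\theta\in[0,\lambda]^{\Z^p}$, define
\begin{gather*}
B_m(K)=\sup_{h\in\mathcal G}\iint K(u,v)\eta_m(u)h(v)\,du\,dv,\qquad
\|K\|_\theta^2=\iint K^2(u,v)\theta_\eta(u)\,du\,dv,\\
\Phi(K,\theta)=\sum_m(\lambda-\theta_m)B_m(K)+\|K\|_\theta .
\end{gather*}
Only finitely many $m$ contribute. The constant for the jittered sample is the value of a convex program over admissible kernels:
\[
C_\eta=\inf_K\Phi(K),\qquad\text{where }\Phi(K)=\sup_{\theta\in\Theta}\Phi(K,\theta).
\]
The constant for the original sample is
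\begin{equation}\label{eq:Cstar}
C_*=A\,t_*^{\nu}(\lambda-t_*)^{1-2\nu},\qquad t_*=\min\Bigl\{M,\frac{\beta\lambda}{\beta+q}\Bigr\},
\end{equation}
where $M=\sup_{\theta\in\Theta}\theta_0$ and $A=\sup\{h(0)\colon[h]\le1,\int h^2\le1\}$. Neither $M$ nor $C_*$ depends on $p$.

\begin{Theorem}\label{thm:exact}
Let $q\ge1$. Then $0<C_*\le C_\eta<\infty$. As $L_n(\cS)\to\infty$, uniformly in $n$ and $\cS$,
\[
\cR_n^*(\cS)=\{C_*^2+o(1)\}\,r_n^2,\qquad \cR_n^\eta(\cS)=\{C_\eta^2+o(1)\}\,r_n^2 .
\]
Moreover, $\cR_n(\wt f_{b_n},\cS)\le\{\Phi(K)^2+o(1)\}\,r_n^2$ for each admissible $K$.
\end{Theorem}

If $K$ runs slowly enough through a minimizing sequence of $\Phi$, the estimator \eqref{eq:est} is therefore exactly minimax in the limit among all jittering estimators. With uniform noise, it is so among all estimators. The set $\cS$ may vary with $n$.

\begin{Remark}
Let $\cS=\mathcal Z\times\mathcal X$ for any nonempty $\mathcal Z\subseteq\Z^p$.
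\begin{enumerate}
\item If $\mathcal X$ is bounded with box-counting dimension $d>0$, or if $\mathcal X=\R^q$ and $d=q$, then
\[
\cR_n^*(\cS)^{1/2}\sim C_*\Bigl(\frac{2d}{2\beta+q}\,\frac{\ln n}{n}\Bigr)^\nu .
\]
For $p=0$ and $\mathcal X=[0,1]$, this is the analogue for $\cH$ of the result of \citet{KN99}.
\item If $q=1$ and $\mathcal X=\{2^{-k}\colon k\ge1\}$, then $\cR_n^*(\cS)^{1/2}\sim C_*(2\ln\ln n/n)^\nu$.
\end{enumerate}
\end{Remark}

\begin{Remark}
For $\beta\le1$, the extremal functions for $A$ and $M$ are $(A-\|x\|^\beta)_+$ and $\{M-(\lambda-M)\|x\|^\beta\}_+$. With $v_q$ the volume of the unit ball, this gives
\[
A=\Bigl\{\frac{(\beta+q)(2\beta+q)}{2\beta^2v_q}\Bigr\}^\nu,\qquad \beta v_qM^{1+q/\beta}=(\beta+q)(\lambda-M)^{q/\beta}.
\]
\end{Remark}

\subsection{One estimator for all sets}

The bandwidth $b_n$ depends on $\cS$. Optimality under two different losses can be incompatible \citep{CLZ07}, but no such conflict arises for the rates above. We compare estimates across bandwidths, an idea that goes back to \citet{Lepski90}.

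For $k=0,\dots,\bar k=\lceil\log_2\bar L_n\rceil$, put $\rho_k=(2^{k+1}/n)^\nu$ and let $\wt f^{(k)}$ be the estimator \eqref{eq:est} with $b=\rho_k^{1/\beta}$. Fix $T>0$ and set $\wh f^{(\bar k)}=\wt f^{(\bar k)}$. For $k=\bar k-1,\dots,0$, let $\wh f^{(k)}$ be the pointwise projection of $\wt f^{(k)}$ onto
\[
\bigl[\wh f^{(k+1)}-T\rho_{k+1},\ \wh f^{(k+1)}+T\rho_{k+1}\bigr].
\]

\begin{Theorem}\label{thm:all}
Let $K$ be admissible and $T$ a sufficiently large constant. There is $C<\infty$ such that $\cR_n(\wh f^{(0)},\cS)\le C\,\cR_n^*(\cS)$ for all $n\ge1$ and all nonempty $\cS$.
\end{Theorem}

\section{A closer look at the effect of noise}\label{sec:noise}

Multiplying $n$ by a constant changes $L_n(\cS)$ by $O(1)$. In the setting of Theorem~\ref{thm:exact}, $n$ jittered observations are thus asymptotically worth $\mathrm{ARE}\times n$ original ones, where
\[
\mathrm{ARE}=(C_*/C_\eta)^{1/\nu}
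\]
is the asymptotic relative efficiency of jittering. We say that $\eta$ \emph{overlaps} if $\int\eta(u)\eta(u-1)\,du>0$. Define the univariate quantity
\[
V_\eta=\inf_\varphi\Bigl[\sum_{k\in\Z}\Bigl\{\int\varphi^2(u)\eta(u-k)\,du\Bigr\}^{1+\beta/q}\Bigr]^{q/(\beta+q)}.
\]
Here $\varphi$ ranges over the bounded measurable functions on $\R$ with bounded support and $\int\varphi(u)\eta(u-k)\,du=\ind(k=0)$ for all $k\in\Z$.

\begin{Theorem}\label{thm:are}
Let $p,q\ge1$.
\begin{enumerate}[(i)]
\item If $\eta$ does not overlap, then $\mathrm{ARE}=1$ and $V_\eta=1$.
\item If $\eta$ overlaps, then $\mathrm{ARE}<1$ and $1<V_\eta\le1/(2\gamma)$.
\item There are $0<c\le C<\infty$, depending only on $\beta$, $\lambda$, and $q$, such that
\[
c\,V_\eta^{-p}\le\mathrm{ARE}\le C\,V_\eta^{-p}.
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}
\citet[Section 4.1]{Nagler17b} computed the efficiency of a given product kernel for $p=1$, $q=0$. Theorem~\ref{thm:are} concerns the best possible use of the jittered sample, so the loss cannot be repaired by a better estimator. It affects, for instance, the smooth noise density in the simulations of that paper. Averaging over several jitters uses more than one jittered sample and is not subject to this bound.
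\end{Remark}

\section{Conclusion}\label{sec:conclusion}

One number, the local entropy of $\cS$, determines how well a mixed H\"older density can be estimated on $\cS$. Discrete variables never affect the rate. In the regime of Theorem~\ref{thm:exact}, they do not affect the constant either, unless they are jittered with overlapping noise. This is an argument in favor of uniform noise.

We have not determined the exact constant for bounded $L_n(\cS)$, which includes pointwise estimation. We have also treated $\beta$ and $\lambda$ as known.

\appendix
\section{Proofs}\label{appendix}

\subsection{Preliminaries}

Positive constants $c,C$ may change from line to line and never depend on $n$, $\cS$, or $f\in\cH$. We write $\|Y\|_s=(\E|Y|^s)^{1/s}$. Throughout, $\chi\colon\R^q\to[0,1]$ is a smooth, compactly supported function with $\chi(0)=1$. We use four standard facts.

\begin{enumerate}
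\item[F1:] \citep{Fan53} Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space and $\mathcal Y$ a convex set. If a real function $F(x,y)$ is continuous and concave in $x$ and convex in $y$, then $\max_{\mathcal X}\inf_{\mathcal Y}F=\inf_{\mathcal Y}\max_{\mathcal X}F$.
\item[F2:] \citep[Theorem 4.1]{Pinelis94} For independent centered $W_i$, all $s\ge2$, and a universal $C$,
\[
\Bigl\|\sum_iW_i\Bigr\|_s\le C\sqrt s\,\Bigl(\sum_i\E W_i^2\Bigr)^{1/2}+Cs\Bigl(\sum_i\E|W_i|^s\Bigr)^{1/s}.
\]
\item[F3:] For $|a|\le r$, $|D^ah(x)|\le C[h]+C(\int_{\|y-x\|\le1}h^2)^{1/2}$. Indeed, on this ball $h$ is within $C[h]$ of its Taylor polynomial, and all norms on the polynomials of degree at most $r$ are equivalent.
\item[F4:] $\Delta h\le2\sup|h|+\sup\|\nabla h\|$ for continuously differentiable $h$.
\end{enumerate}

By the Arzel\`a--Ascoli theorem, $\mathcal G$ is compact under locally uniform convergence of the derivatives up to order $r$. Together with F3 and Fatou's lemma, the same theorem shows that the convex set $\Theta$ is compact in the product topology.

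\subsection{A dual form of the constant}

The first lemma extends the link between kernels and optimal recovery \citep{Donoho94} to jittered data. With $0/0=0$ and $t/0=\infty$ for $t>0$, let
\[
I_\theta(g)=\iint\frac{g_\eta^2(u,v)}{\theta_\eta(u)}\,du\,dv,\qquad \omega(\theta)=\inf_{K\text{ admissible}}\Phi(K,\theta).
\]
The function $\omega$ is nonnegative and concave on $[0,\lambda]^{\Z^p}$.

\begin{Lemma}\label{lem:dual}
Let $q\ge0$. Then $C_\eta=\max_{\Theta}\omega$, and for all $\theta\in[0,\lambda]^{\Z^p}$,
\[
\omega(\theta)=\max\bigl\{g_0(0)\colon I_\theta(g)\le1,\ [g_m]\le\lambda-\theta_m\text{ for all }m\bigr\}.
\]
\end{Lemma}

\begin{proof}
Choose products $\psi^a$, $|a|\le r$, of compactly supported Lipschitz functions with $\int\psi^a(v)v^{a'}dv=\ind(a=a')$ for $|a'|\le r$. Put
\[
K^{m,a}(u,v)=(2\gamma)^{-p}\,\ind\{u-m\in(-\gamma,\gamma)^p\}\,\psi^a(v).
\]
Then $\mu_{m,a}(K^{m,a})=1$, and all other moments of $K^{m,a}$ in K2 vanish. In particular, $K^{0,0}$ is admissible. The first claim now follows from F1.

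Let $g$ satisfy the constraints and let $K$ be admissible. Subtracting Taylor polynomials and using K2 gives $g_0(0)-\iint Kg_\eta\le\sum_m(\lambda-\theta_m)B_m(K)$. Also $\iint Kg_\eta\le\|K\|_\theta$ by the Cauchy--Schwarz inequality. Hence $g_0(0)\le\omega(\theta)$.

For the converse, write
\[
\Phi(K,\theta)=\max_{g,w}\iint K\,(w\theta_\eta-g_\eta),
\]
where $g_m\in(\lambda-\theta_m)\mathcal G$ for all $m$, and $w$ lies in the weakly compact unit ball of $L^2\{\theta_\eta(u)\,du\,dv\}$. By F1, there is one pair $(g,w)$ such that the linear functional $\Lambda(K)=\iint K(w\theta_\eta-g_\eta)$ is at least $\omega(\theta)$ for all admissible $K$.

If $K$ satisfies K1 and all $\mu_{m,a}(K)$ vanish, then $K^{0,0}+tK$ is admissible for all real $t$, which forces $\Lambda(K)=0$. Consequently, for every $K$ satisfying K1,
\[
\Lambda(K)=\sum_{m,a}\mu_{m,a}(K)\Lambda(K^{m,a})=\iint KP_\eta,\qquad P_m(v):=\sum_{|a|\le r}\Lambda(K^{m,a})v^a ,
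\]
where the first sum is finite. Such kernels separate locally integrable functions, so $(g+P)_\eta=w\theta_\eta$ almost everywhere. Thus $g+P$ satisfies the constraints, and its value at $(0,0)$ is $\Lambda(K^{0,0})\ge\omega(\theta)$.
\end{proof}

Now let $q\ge1$. By F3, $0<A<\infty$. Rescaling the argument and the values of $h$ shows
\begin{equation}\label{eq:scale}
\sup\Bigl\{h(0)\colon[h]\le l,\ \textstyle\int h^2\le t\Bigr\}=A\,t^\nu l^{1-2\nu}.
\end{equation}
Restricting the integral to the cubes $m+(-\gamma,\gamma)^p$, and using the Cauchy--Schwarz inequality for the upper bound, we get
\begin{equation}\label{eq:equiv}
(2\gamma)^p\sum_m\frac{\int g_m^2}{\theta_m}\le I_\theta(g)\le\sum_m\frac{\int g_m^2}{\theta_m}.
\end{equation}
The upper bound is an equality if $\eta$ does not overlap. Hence $\omega(\theta)\ge A\theta_0^\nu(\lambda-\theta_0)^{1-2\nu}$, with equality in that case. Maximizing over $\theta_0\in[0,M]$ yields
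\begin{equation}\label{eq:compare}
0<C_*\le C_\eta<\infty,\qquad\text{and }C_\eta=C_*\text{ if $\eta$ does not overlap.}
\end{equation}

\subsection{The upper bound}

\begin{Lemma}\label{lem:upper}
Let $K$ be admissible, $f\in\cH$, $L_n(\cS)\le L\le2\bar L_n$, and $b=(2L/n)^{1/(2\beta+q)}$. Then
\[
\Bigl\|\sup_\cS|\wt f_b-f|\Bigr\|_{2L}\le c_1b^\beta
\]
for a constant $c_1$ free of $n$, $L$, $\cS$, and $f$. As $L\to\infty$, $c_1$ can be replaced by $\Phi(K)+o(1)$, uniformly in $n$, $\cS$, and $f$.
\end{Lemma}

\begin{proof}
Put $\delta=n^{-1/(2\beta+q)}$. Then $nb^{2\beta+q}=2L$, $\delta\le b$, and $b^\beta\le Cn^{-\nu/2}$. If $L\to\infty$, then $n\to\infty$, $b\to0$, and $\delta/b\to0$.

\emph{Step 1: bias.} Fix $(z,x)$ and let $\theta_m=f(z+m,x)$, so that $\theta\in\Theta$. Let $g_m$ be the function $v\mapsto b^{-\beta}f(z+m,x+bv)$ minus its Taylor polynomial of degree $r$ at zero. By K2,
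\[
\E\wt f_b(z,x)-f(z,x)=b^\beta\iint Kg_\eta .
\]
Since $g_m\in\lambda\mathcal G$, the absolute bias is at most $Cb^\beta$. We claim that, uniformly as $b\to0$,
\begin{equation}\label{eq:bias}
b^{-\beta}|\E\wt f_b(z,x)-f(z,x)|\le\sum_m(\lambda-\theta_m)B_m(K)+o(1).
\end{equation}
For $|a|=r$, the definition of $\cH$ gives
\[
\Delta D^ag_m(v,v')\le\lambda-f(z+m,x+bv)\le\lambda-\theta_m+\lambda\|bv\|^\alpha .
\]
Any sequence of $(f,z,x,b)$ with $b\to0$ has a subsequence along which $\theta_m$ and $g_m$ converge for the finitely many relevant $m$. By the last display, the limits satisfy $g_m\in(\lambda-\theta_m)\mathcal G$. This proves \eqref{eq:bias}.

\emph{Step 2: localization.} Partition $\Z^p\times\R^q$ into blocks $Q$, each the product of a point $z$ and a grid cube of diameter one. A maximal $\delta$-separated subset of $\cS\cap Q$ has at most $e^L$ points. So $\cS\cap Q$ is covered by at most $e^L$ cubes $\Gamma$ of side length $2\delta$ with centers in $Q$. For $q=0$, blocks and cubes are points.

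Let $\pi_Q$ be the probability that $(Z_1,X_1)$ lies within distance $R$ of $Q$. We choose the constant $R$ so large that only observations within distance $R-1$ of $Q$ contribute to $\wt f_b$ on these cubes. Then $\sum_Q\pi_Q\le C$. The level $f_z$ is at least $f_z(x)/2$ on the ball around $x$ of radius $\{f_z(x)/(2\lambda)\}^{1/\alpha}\le1$. Therefore,
\begin{equation}\label{eq:height}
f\le C\pi_Q^{\kappa}\ \text{ within distance $R-1$ of $Q$},\qquad\kappa=\frac{\alpha}{\alpha+q}.
\end{equation}

For $a\in\{0,1\}^q$, let $\xi_a(z,x)$ be the centered version of
\[
\frac1{nb^{\beta+q}}\sum_{i=1}^n(D_v^aK)\Bigl(Z_i+E_i-z,\frac{X_i-x}b\Bigr).
\]
Thus $\xi_0=b^{-\beta}(\wt f_b-\E\wt f_b)$. Put $Y_\Gamma=\sup_\Gamma|\xi_0|$.

Integration by parts represents a Lipschitz function $h$ on an interval of length $2\delta$ as the average over $y$ of $h(y)+k(\cdot,y)h'(y)$. Here $|k|\le2\delta$, and $k$ does not depend on $h$. We multiply these identities over the $q$ coordinates and extend the result to $\xi_0$ by K1 and linearity. Minkowski's inequality then gives, for $s\ge1$,
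\begin{equation}\label{eq:sobolev}
\|Y_\Gamma\|_s\le\sum_{a\in\{0,1\}^q}(2\delta/b)^{|a|}\sup_\Gamma\|\xi_a\|_s .
\end{equation}

\emph{Step 3: a summable bound.} Take $s=2L+4/\kappa+4/\nu\le CL$, and consider a point in one of the cubes of $Q$. The uncentered summands of $\xi_a$ are bounded by $Cb^\beta/L$ and are nonzero with probability at most $\pi_Q$. Moreover, by \eqref{eq:height},
\begin{equation}\label{eq:var}
\var\,\xi_a(z,x)\le\frac1{2L}\iint(D_v^aK)^2(u,v)f_\eta(z+u,x+bv)\,du\,dv\le\frac{C\pi_Q^\kappa}{L}.
\end{equation}
So F2 gives $\|\xi_a\|_s\le C\{\pi_Q^{\kappa/2}+(n\pi_Q)^{1/s}b^\beta\}$. Since $1/s\le\min\{\kappa,\nu\}/4$, \eqref{eq:sobolev} yields
\begin{equation}\label{eq:crude}
\|Y_\Gamma\|_s\le C\pi_Q^{1/s}\bigl(\pi_Q^{\kappa/4}+n^{-\nu/4}\bigr).
\end{equation}
Summing over all cubes, we get $\E\sup_\Gamma Y_\Gamma^s\le e^LC^s\sum_Q\pi_Q$. Hence $\|\sup_\Gamma Y_\Gamma\|_s\le C$. With Step 1, this proves the first claim.

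\emph{Step 4: the constant.} Fix $\eps>0$ and let $L\to\infty$. Let $\theta^\Gamma\in\Theta$ be the array of Step 1 at the center of $\Gamma$, and put $t_\Gamma=\|K\|_{\theta^\Gamma}+\eps$. The first bound in \eqref{eq:var} and H\"older continuity give, on $\Gamma$ and for large $L$,
\[
2L\,\var\,\xi_0\le\|K\|_{\theta^\Gamma}^2+Cb^\alpha\le t_\Gamma^2 .
\]
A centered variable with $|W|\le l$ satisfies $\E e^W\le\exp(e^l\E W^2/2)$. We apply this to the summands of $\pm s\xi_0/t_\Gamma$, for which $l=O(b^\beta/\eps)=o(1)$. Since $|y|^s\le e^{-s}(e^{sy}+e^{-sy})$,
\[
\E|\xi_0/t_\Gamma|^s\le2\exp\Bigl[-s+\{1+o(1)\}\frac{s^2}{4L}\Bigr]=\{e^{-1/2}+o(1)\}^s .
\]
By Step 3, the terms with $a\ne0$ in \eqref{eq:sobolev} are $O(\delta/b)$. Thus $\|Y_\Gamma/t_\Gamma\|_s\le e^{-1/2}+o(1)$, uniformly over all cubes.

By \eqref{eq:crude}, there is $\pi_0=\pi_0(\eps)>0$ such that, for large $L$, $\|Y_\Gamma/t_\Gamma\|_s\le e^{-1/2}\pi_Q^{1/s}$ whenever $\pi_Q\le\pi_0$. At most $C/\pi_0$ blocks have $\pi_Q>\pi_0$. The variable $Y=\max\{1,\sup_\Gamma Y_\Gamma/t_\Gamma\}$ therefore satisfies
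\[
\E Y^s\le1+e^L(C+C/\pi_0)\{e^{-1/2}+o(1)\}^s .
\]
As $L\le s/2$, we obtain $\|Y\|_s\le1+o(1)$. Finally, \eqref{eq:bias} remains valid on $\Gamma$ with $\theta^\Gamma$ in place of $\theta$, so
\[
\sup_\cS|\wt f_b-f|\le b^\beta\{\Phi(K)+\eps+o(1)\}\,Y .
\]
Since $\eps$ was arbitrary, the second claim follows.
\end{proof}

\subsection{The lower bound}

Following \citet{Korostelev93} and \citet{KN99}, we place bumps with random signs on a locally flat density. Here the bumps extend over several levels and are centered at points of $\cS$.

\begin{Lemma}\label{lem:lower}
If $q\ge1$, then $\cR_n^\eta(\cS)\ge\{C_\eta^2-o(1)\}r_n^2$, uniformly as $L_n(\cS)\to\infty$.
\end{Lemma}

\begin{proof}
Write $L=L_n(\cS)$, $b=b_n$, and $\delta=n^{-1/(2\beta+q)}$, and fix $0<\eps<1/2$. The objects in Steps 1 and 2 do not depend on $n$ or $\cS$.

\emph{Step 1: the bump.} Let $f^*$ be a function as in the definition of $\Theta$ whose values at $x=0$ maximize $\omega$. Let $\phi>0$ be a multiple of $\exp(-\|z\|^2-\|x\|^2)$ with $\int\phi<1$ and $\|\phi\|_\cH<\lambda$. Put $F=(1-\eps)f^*+\eps\phi$ and $\theta_m=F_m(0)$. Then $F>0$, $\int F<1$, and $\|F\|_\cH<\lambda$. By concavity, $\omega(\theta)\ge(1-\eps)C_\eta$.

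Multiplying the maximizer in Lemma~\ref{lem:dual} by $1-\eps$ gives $g$ with
\begin{equation}\label{eq:bump}
I_\theta(g)<1,\qquad g_0(0)>(1-2\eps)C_\eta,\qquad [g_m]<\lambda-\theta_m\ \text{ for all }m.
\end{equation}
We modify $g$ three times while keeping \eqref{eq:bump}. By \eqref{eq:equiv}, $I_\theta^{1/2}$ is a norm equivalent to $(\sum_m\int g_m^2/\theta_m)^{1/2}$. So we may first set $g_m=0$ outside a finite set $\cM\ni0$.

Next, we multiply each $g_m$ by $\chi(\cdot/t)$ for a large $t$. The derivatives of $g_m$ up to order $r$ are bounded by F3. Leibniz' rule and F4 show that $[g_m]$ grows by at most $O(t^{-\alpha})$, and the change in $L^2$ tends to zero.

Last, we subtract from $g_0$ the multiple of $\chi(\cdot/t')$ that makes $\int g=0$. Its supremum, $L^2$ norm, and seminorm $[\cdot]$ vanish as $t'\to\infty$. In summary, we may assume that $\int g=0$ and that $g$ is supported in $\cM\times\{\|v\|\le R\}$ for some $R$. Removing zero levels from $\cM$, we have $[g_m]>0$ for $m\in\cM$.

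\emph{Step 2: the base density.} Let $\chi_1\colon\R\to[0,1]$ be smooth, equal to one on $(-\infty,-1]$, and zero on $[0,\infty)$. For $0<\tau<1$, put $\psi(x)=\chi_1\{\tau\ln(\|x\|/\tau)\}$ and $\psi(0)=1$. This function equals one near zero and vanishes for $\|x\|\ge\tau$. It satisfies $|D^a\psi(x)|\le C\tau\|x\|^{-|a|}$ for $1\le|a|\le r+1$.

For $m\in\cM$, let $h$ be $F_m$ minus its Taylor polynomial of degree $r$ at zero, so that $|D^ah(x)|\le C\|x\|^{\beta-|a|}$ for $|a|\le r$. We replace $F_m$ by $F_m-\psi h$ and claim that $\|F\|_\cH$ grows by at most $O(\tau^\alpha)$.

All derivatives of $\psi h$ of order $0,\dots,r$ are $O(\tau^\alpha)$. By F4, only the quotients with $|a|=r$ remain to be checked. For those,
\[
D^a(F_m-\psi h)=\text{const}+(1-\psi)D^ah-w,
\]
where $w$ collects the Leibniz terms in which $\psi$ is differentiated. We have $|w(x)|\le C\tau\|x\|^\alpha$ and $\|\nabla w(x)\|\le C\tau\|x\|^{\alpha-1}$. Let $\|x'\|\le\|x\|$. Using the first bound if $\|x-x'\|\ge\|x\|/2$, and the second otherwise, we get $\Delta w(x,x')\le C\tau$. The increment of $(1-\psi)D^ah$ between $x$ and $x'$ is at most
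\[
|D^aF_m(x)-D^aF_m(x')|+C\tau\|x'\|^\alpha\ln(\|x\|/\|x'\|),
\]
where the last term is absent if $x'=0$. Since $\ln(1+t)\le t^\alpha/\alpha$, that term is at most $C\tau\|x-x'\|^\alpha$. This proves the claim.

For small $\tau$, the modified function is still positive, with integral below one and norm below $\lambda$. We put the missing mass on level zero, using a smooth density that vanishes near the origin and is dilated until its norm is small enough. The result is a positive probability density $\bar f$ with $\|\bar f\|_\cH<\lambda$ and $\bar f_m(0)=\theta_m$ for all $m$.

Fix $I_\theta(g)<\iota<\iota'<1$. By continuity, there is $\rho>0$ such that, on the ball $\|x\|\le2\rho$ and for all $m\in\cM$:
\begin{enumerate}[(a)]
\item $\bar f_m$ is a polynomial of degree at most $r$, and $[g_m]+\bar f_m(x)<\lambda$;
\item $\bar f_\eta(u,x)\ge\theta_\eta(u)I_\theta(g)/\iota$ whenever $\eta_m(u)>0$.
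\end{enumerate}
For (b), note that only finitely many levels are involved and that all $\theta_m$ are positive.

\emph{Step 3: the hypotheses.} Take $e^{L-1}$ points as in the definition of $N_\cS(\delta)$. A fixed fraction of them lies in one ball of radius $\rho/2$. The problem is translation invariant, so we may assume that $z=0$ and that this ball is centered at zero.

Let $D>2R$ be a large constant. A ball of radius $Db$ contains at most $C(b/\delta)^q\le CL$ of the points. Greedy selection gives $(0,x_1),\dots,(0,x_J)\in\cS$ with
\[
\|x_j\|\le\rho/2,\qquad\|x_i-x_j\|\ge Db\quad(i\ne j),\qquad J\ge ce^L/L .
\]
For $\sigma\in\{-1,1\}^J$, put
\[
f^\sigma=\bar f+G,\qquad G(m,x)=b^\beta\sum_{j=1}^J\sigma_jg_m\Bigl(\frac{x-x_j}b\Bigr).
\]

We check that $f^\sigma\in\cH$ for large $L$. The bumps have disjoint supports within $\|x\|\le\rho$, and $|G|\le Cb^\beta$. So $f^\sigma$ is a probability density. If $|a|=r$ and $x,x'$ lie in different supports, then $\Delta D^aG_m(x,x')\le C(D-2R)^{-\alpha}$. Hence $[G_m]\le[g_m]$ if $D$ is large.

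By (a), the constraint defining $\cH$ therefore holds when $|a|=r$ and $\|x\|,\|x'\|\le2\rho$. In all other cases, $\Delta D^aG_m(x,x')=O(b^\alpha)$, which suffices because $\|\bar f\|_\cH<\lambda$. For $|a|<r$, this bound follows from F4. For $|a|=r$, we have $|D^aG_m|\le Cb^\alpha$, and either $\|x-x'\|\ge\rho$ or $D^aG_m$ vanishes at both points.

\emph{Step 4: recovering the signs.} Let $\sigma$ be uniformly distributed. If $\sup_\cS|\wh f-f^\sigma|<b^\beta g_0(0)$, the signs of $\wh f-\bar f$ at the points $(0,x_j)$ equal $\sigma$. We shall show that every rule recovers $\sigma$ with probability $o(1)$. Then $\cR_n^\eta(\cS)\ge\{1-o(1)\}(1-2\eps)^2C_\eta^2r_n^2$, and the lemma follows.

On the cell $A_j=\R^p\times\{\|x-x_j\|\le Rb\}$, we can write
\[
f^\sigma_\eta=\bar f_\eta(1+\sigma_jw_j),\qquad w_j(u,x)=\frac{b^\beta g_\eta\{u,(x-x_j)/b\}}{\bar f_\eta(u,x)} .
\]
Outside the cells, $f_\eta^\sigma=\bar f_\eta$. Let $\pi_j=\int_{A_j}\bar f_\eta\ge cb^q$, and let $\E_j$ refer to the density $\bar f_\eta/\pi_j$ on $A_j$. From $\int g=0$, (b), and $nb^{2\beta+q}=2L$, we get
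\[
\E_jw_j=0,\qquad|w_j|\le Cb^\beta,\qquad n\pi_j\E_jw_j^2\le2L\iota .
\]
In particular, the allocation of observations to cells is independent of $\sigma$. Given this allocation, the $J$ testing problems are independent. Let $n_j$ be the number of observations in $A_j$, and $e_j(k)$ the Bayes error for $\sigma_j$ based on $k$ such observations. The largest conditional probability of recovering $\sigma$ is $\prod_j\{1-e_j(n_j)\}$.

Suppose $k\le n\pi_j\iota'/\iota$, so that $k\E_jw_j^2\le2L\iota'$. Put $H=\E_j(1-w_j^2)^{1/2}$. Let $S$ be the sum of $k$ independent copies of $\operatorname{artanh}w_j$ under the law obtained by reweighting with $(1-w_j^2)^{1/2}/H$. The Bayes error is half the integral of the smaller likelihood, and $1\pm w=(1-w^2)^{1/2}e^{\pm\operatorname{artanh}w}$. With Jensen's inequality,
\[
e_j(k)=\tfrac12H^k\,\E e^{-|S|}\ge\tfrac12H^ke^{-\E|S|}.
\]
Here $k\ln H\ge-\{1+o(1)\}\iota'L$. Since $(1-w^2)^{1/2}\operatorname{artanh}w=w+O(|w|^3)$ and $\E_jw_j=0$,
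\[
\E|S|\le|\E S|+(\var\,S)^{1/2}\le Cb^\beta L+C\sqrt L=o(L).
\]
Hence $e_j(k)\ge e^{-\iota'L-o(L)}$, uniformly in $j$ and $k$.

Since $n\pi_j\ge cnb^q\to\infty$, Chebyshev's inequality gives $\max_j\Pr(n_j>n\pi_j\iota'/\iota)\to0$. By Markov's inequality, with probability $1-o(1)$ at least half of the cells have $n_j\le n\pi_j\iota'/\iota$. The probability of recovering $\sigma$ is thus at most
\[
o(1)+\exp\bigl\{-\tfrac12Je^{-\iota'L-o(L)}\bigr\}.
\]
This tends to zero because $J\ge ce^L/L$ and $\iota'<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

The upper bound is Lemma~\ref{lem:upper} with $L=L_n(\cS)$. For $q\ge1$, Lemma~\ref{lem:lower} with uniform noise gives the lower bound whenever $L_n(\cS)$ exceeds some constant. For $q=0$, we always have $L_n(\cS)=1$. It remains to show $\cR_n^*(\cS)\ge cn^{-2\nu}$.

Assume $(0,0)\in\cS$. Let $\phi$ be a density proportional to $\exp\{-(\|z\|^2+\|x\|^2)/t\}$, with $t$ so large that $\|\phi\|_\cH\le\lambda/2$. Let $g$ be smooth with bounded support, $g(0,0)=1$, and $\int g=0$. With $\delta=n^{-1/(2\beta+q)}$ and a small constant $\eps>0$, both functions
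\[
\phi(z,x)\pm\eps\delta^\beta g(z,x/\delta)
\]
belong to $\cH$ for all $n$. They differ by $2\eps n^{-\nu}$ at $(0,0)$, and their $\chi^2$-divergence is at most $C\eps^2/n$. For small $\eps$, the $n$-fold product laws are thus within total variation distance $1/2$. Any estimator then has an error of at least $\eps n^{-\nu}$ with probability at least $1/4$ under one of them. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

The bound for $\wt f_{b_n}$ is the second claim of Lemma~\ref{lem:upper}. Choosing $K$ with $\Phi(K)$ arbitrarily close to $C_\eta$ and applying Lemma~\ref{lem:lower}, we obtain the expansion of $\cR_n^\eta$. For uniform noise, $\cR_n^\eta=\cR_n^*$. The remaining claims follow from \eqref{eq:compare}. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Let $T\ge ec_1$, with $c_1$ from Lemma~\ref{lem:upper}. Write $d_k=|\wt f^{(k)}-f|$ and $\wh d_k=|\wh f^{(k)}-f|$. Projection onto an interval is a contraction, so $\wh d_k\le d_k+(\wh d_{k+1}-T\rho_{k+1})_+$. By downward induction,
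\[
(\wh d_k-T\rho_k)_+\le\sum_{j=k}^{\bar k}(d_j-T\rho_j)_+ .
\]
Also $|\wh f^{(0)}-\wh f^{(k)}|\le T\sum_{j\le k}\rho_j\le C\rho_k$.

Take $k=\lceil\log_2L_n(\cS)\rceil$, so that $\rho_k\le2^\nu r_n$. For $k\le j\le\bar k$, Lemma~\ref{lem:upper} applies with $L=2^j$. Since $(y-1)_+^2\le y^{2L}$ for $y\ge0$,
\[
\Bigl\|\sup_\cS(d_j-T\rho_j)_+\Bigr\|_2\le T\rho_j(c_1/T)^{2^j}\le T\rho_je^{-2^j}.
\]
The sum of these bounds is at most $C\rho_0$. Hence $\|\sup_\cS|\wh f^{(0)}-f|\|_2\le Cr_n$, and Theorem~\ref{thm:rate} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:are}}

Put $\zeta=1+q/\beta$, the exponent conjugate to $1+\beta/q$. For a small constant $t_0\le\lambda/2$ and $0<t\le t_0$, the function $h_t(x)=t\chi\{(t_0/t)^{1/\beta}x\}$ satisfies
\begin{equation}\label{eq:small}
h_t(0)=t,\qquad\|h_t\|_\cH\le\lambda,\qquad\textstyle\int h_t\le Dt^\zeta .
\end{equation}
Here $t_0$ and $D$ depend only on $\beta$, $\lambda$, and $q$. Set $h_0=0$.

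\emph{Parts (i) and (ii).} We start with $V_\eta$, using $\eta_k$ for the univariate translates. Each $\varphi$ in its definition has $\int\varphi^2\eta_0=1+\int(\varphi-1)^2\eta_0$, so $V_\eta\ge1$. The choice $\varphi=(2\gamma)^{-1}\ind_{(-\gamma,\gamma)}$ gives $V_\eta\le1/(2\gamma)$. Without overlap, $\varphi=\ind(\eta>0)$ gives $V_\eta=1$, and $\mathrm{ARE}=1$ by \eqref{eq:compare}. With overlap, $V_\eta>1$ because, for all $\varphi$,
\[
\int(\varphi-1)^2\eta_0+\int\varphi^2\eta_1\ge\frac12\int\min\{\eta_0,\eta_1\}>0 .
\]

It remains to show $C_\eta>C_*$ under overlap. Since $t_*\le M$, there is $h\ge0$ on $\R^q$ with $h(0)=t_*$, $\int h\le1$, and $\|h\|_\cH\le\lambda$. For small $t$, put $(1-Dt^\zeta)h$ on level zero and $h_t$ on level $m=(1,0,\dots,0)$. This defines $\theta\in\Theta$ with $\theta_0=(1-Dt^\zeta)t_*$, $\theta_m=t$, and no other nonzero entries. If $g$ vanishes outside level zero,
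\[
I_\theta(g)=\frac{\int g_0^2}{\theta_0}\Bigl(1-t\int\frac{\eta_0\eta_m}{\theta_0\eta_0+t\eta_m}\Bigr)\le\frac{\int g_0^2}{\theta_0}\,(1-ct),
\]
where $c=\lambda^{-1}\int\eta_0\eta_m/(\eta_0+\eta_m)>0$. Lemma~\ref{lem:dual} and \eqref{eq:scale} give
\[
C_\eta\ge C_*\Bigl(\frac{1-Dt^\zeta}{1-ct}\Bigr)^\nu .
\]
As $\zeta>1$, this exceeds $C_*$ for small $t$.

\emph{Part (iii).} Constants now depend only on $\beta$, $\lambda$, and $q$. The same is true of $C_*$, so we have to show $cV_\eta^{p\nu}\le C_\eta\le CV_\eta^{p\nu}$.

For the upper bound, let $\psi_w=w^{-q}\psi^0(\cdot/w)$ for $w>0$, with $\psi^0$ from the proof of Lemma~\ref{lem:dual}. If $\theta\in\Theta$ arises from $f$, Taylor's theorem gives
\[
\theta_m\le\int\psi_wf_m+Cw^\beta\le C\Bigl(w^{-q}\int f_m+w^\beta\Bigr).
\]
Optimizing over $w$ yields $\theta_m^\zeta\le C\int f_m$, and so $\sum_m\theta_m^\zeta\le C$.

Let $\varphi$ be as in the definition of $V_\eta$, and let $V$ be the value it gives. The kernel $K=\varphi(u_1)\cdots\varphi(u_p)\psi_w(v)$ is admissible, with $B_0(K)\le Cw^\beta$ and $B_m(K)=0$ for $m\ne0$. By H\"older's inequality,
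\[
\|K\|_\theta^2\le Cw^{-q}\sum_m\theta_m\prod_{j=1}^p\int\varphi^2\eta_{m_j}\le Cw^{-q}V^p .
\]
The choice $w=V^{p/(2\beta+q)}$ gives $\Phi(K)\le CV^{p\nu}$. Now let $V\to V_\eta$.

For the lower bound, F1 and the duality of sequence spaces provide $\vartheta\in[0,1]^\Z$ with $\sum_k\vartheta_k^\zeta\le1$ and $\inf_\varphi\int\varphi^2\vartheta_\eta=V_\eta$. Lemma~\ref{lem:dual} with $(p,q,\lambda)=(1,0,1)$ then gives a sequence $y$ with $y_0=V_\eta^{1/2}$ and $\int y_\eta^2/\vartheta_\eta\le1$. Restricting the integral to $(k-\gamma,k+\gamma)$ shows $y_k^2\le\vartheta_k/(2\gamma)$, so $|y_k|$ attains its maximum. We shift both sequences to move the maximum to $k=0$ and divide $y$ by that entry. Then
\[
y_0=1,\qquad|y_k|\le1,\qquad\int y_\eta^2/\vartheta_\eta\le1/V_\eta .
\]
Let $t_1=\min\{t_0,D^{-1/\zeta}\}$ and $\theta_m=t_1\prod_j\vartheta_{m_j}$. Putting $h_{\theta_m}$ on level $m$ and using \eqref{eq:small}, we see that $\theta\in\Theta$. If $[h]\le\lambda/2$ and $\int h^2\le t_1V_\eta^p$, the function with levels $g_m=h\prod_jy_{m_j}$ satisfies $[g_m]\le\lambda-\theta_m$ and
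\[
I_\theta(g)=t_1^{-1}\Bigl(\int y_\eta^2/\vartheta_\eta\Bigr)^p\int h^2\le1 .
\]
Lemma~\ref{lem:dual} and \eqref{eq:scale} yield $C_\eta\ge A(t_1V_\eta^p)^\nu(\lambda/2)^{1-2\nu}$, as required. \qed

\begin{thebibliography}{99}

\bibitem[Bertin(2004)]{Bertin04}
Bertin, K. (2004). Asymptotically exact minimax estimation in sup-norm for anisotropic H\"older classes. \emph{Bernoulli} 10, 873--888.

\bibitem[Cai et~al.(2007)]{CLZ07}
Cai, T.~T., Low, M.~G., and Zhao, L.~H. (2007). Trade-offs between global and local risks in nonparametric function estimation. \emph{Bernoulli} 13, 1--19.

\bibitem[Cohen et~al.(2026)]{CKL26}
Cohen, D., Kontorovich, A., and Livshitz, Y. (2026). Improved distribution estimation in $\ell_\infty$. arXiv:2605.30509.

\bibitem[Donoho(1994)]{Donoho94}
Donoho, D.~L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probability Theory and Related Fields} 99, 145--170.

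\bibitem[Efromovich(2011)]{Efromovich11}
Efromovich, S. (2011). Nonparametric estimation of the anisotropic probability density of mixed variables. \emph{Journal of Multivariate Analysis} 102, 468--481.

\bibitem[Fan(1953)]{Fan53}
Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.

\bibitem[Kontorovich and Painsky(2024)]{KP24}
Kontorovich, A. and Painsky, A. (2024). Distribution estimation under the infinity norm. arXiv:2402.08422.

\bibitem[Korostelev(1993)]{Korostelev93}
Korostelev, A.~P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory of Probability and its Applications} 38, 737--743.

\bibitem[Korostelev and Nussbaum(1999)]{KN99}
Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. \emph{Bernoulli} 5, 1099--1118.

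\bibitem[Lepski(1990)]{Lepski90}
Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications} 35, 454--466.

\bibitem[Lepski(2013)]{Lepski13}
Lepski, O. (2013). Multivariate density estimation under sup-norm loss: oracle approach, adaptation and independence structure. \emph{The Annals of Statistics} 41, 1005--1034.

\bibitem[Maillard(2025)]{Maillard25}
Maillard, G. (2025). A model-based approach to density estimation in sup-norm. arXiv:2506.20239.

\bibitem[Nagler(2017a)]{Nagler17a}
Nagler, T. (2017a). A generic approach to nonparametric function estimation with mixed data. arXiv:1704.07457.

\bibitem[Nagler(2017b)]{Nagler17b}
Nagler, T. (2017b). Asymptotic analysis of the jittering kernel density estimator. arXiv:1705.05431.

\bibitem[Norets and Pelenis(2018)]{NP18}
Norets, A. and Pelenis, J. (2018). Adaptive Bayesian estimation of mixed discrete-continuous distributions under smoothness and sparsity. arXiv:1806.07484.

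\bibitem[Pinelis(1994)]{Pinelis94}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{The Annals of Probability} 22, 1679--1706.

\end{thebibliography}

\end{document}
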